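# Exact Verification Under Persistent Adversarial Perturbation Is Undecidable, Even for Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Certification algorithms bound from above what a persistent adversary can do to a control loop, and attack algorithms bound it from below. We prove that no algorithm can always close the gap, even when the policy is linear. There is a fixed stable linear system, started at rest and driven by one bounded scalar perturbation, for which it is undecidable whether a given linear output stays in the Euclidean unit ball. Thus one cannot decide whether a peak-to-peak gain is at most one. For stable systems with real eigenvalues we obtain a dichotomy: if the output is measured in the $p$-norm, with $p$ rational or infinite, then verification is decidable exactly when $p\in\{1,\infty\}$. Undecidability also holds in continuous time. It holds as well for a scalar limit on a one-hidden-layer SiLU or softplus policy, on a plant for which every ReLU policy can be verified exactly. The proof encodes Hilbert's tenth problem in the switching times of worst-case attacks.

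## 1 Introduction

A policy deployed on a physical system must respect its limits at every time step, under every admissible perturbation. Wang, Weng and Daniel [1] studied this problem for neural network policies and $\ell_\infty$ bounded perturbations. They gave a certificate based on invariant sets and an attack based on the impulse response. They observed a gap between the two, and proposed to narrow it with more general invariant sets.

Can the gap be closed? A ReLU network in feedback can simulate a computer [8, 9], so not in full generality. That argument, however, needs nonlinear feedback. It says nothing about the case underlying all of robust control, a stable linear loop driven by a bounded signal. There the reachable set is bounded, convex and symmetric, and the past is forgotten exponentially fast. Safety is a bound on the peak-to-peak gain, and the corresponding bounds on the $\mathcal H_2$ and $\mathcal H_\infty$ norms are decidable. We show that this case is already undecidable.

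**Contributions.**

- We prove that comparing the peak-to-peak gain of a stable linear system with one is undecidable, in discrete and in continuous time. The plant is fixed and only the output matrix varies.
- For discrete time plants with real eigenvalues, we determine which rational $p$-norms permit exact verification.
- We deduce that no class of checkable certificates is complete, and that the shortest successful attack has no computable length bound. In contrast, for a fixed plant the gap can be reduced to $\epsilon$ in time polynomial in $\log(1/\epsilon)$.
- We show that the verification problem of [1] is undecidable for smooth one-hidden-layer policies, even at zero loop gain.

**Outline.** Section 2 states the problem and Section 3 the main theorems. Section 4 gives the consequences for algorithms, and Section 5 treats neural network policies. The main proofs are in the appendices.

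**Related works.** The study of persistent bounded disturbances includes $\ell_1$ optimal control [2, 3], invariant ellipsoid bounds on the Euclidean peak-to-peak gain [4], and arbitrarily accurate outer approximations of the reachable set [5]. In unbounded dimension, even finite horizon norm maximization is NP-hard [6].

The closest work is by Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [7]. They prove that reachability in linear systems is undecidable when the input set is a finite union of affine subspaces. For convex polytopic input sets, they show that it is as hard as the open Positivity Problem. They also prove that reachability of a polytope from the origin is *decidable* for a class of stable systems that they call simple. Our discrete time plants belong to that class. Dantam and Pouly [10] study the continuous time problem.

Other undecidability results use nonlinear feedback [8, 9, 11], switching matrices [12], or integer-valued states [13]. To our knowledge, none applies to the gain of a single linear system.

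Several of our ingredients have precedents. Input times serve as integer unknowns in [7]. Hieronymi [14] obtains the integers from two multiplicatively independent geometric sequences, using first-order definitions. Multiplication through the Taylor expansion of an activation appears in [15], and trigonometric integrality tests go back to Richardson [16]. The difficulty here is that the adversary obeys no constraint except an amplitude bound, so the entire encoding must fit into one convex inequality.

**Notations.** We write $\mathbb N=\{0,1,\dots\}$ and $\|\cdot\|_p$ for the vector $p$-norm. All matrices are rational. A matrix is *stable* if its spectral radius is less than one. Following [7], it is *simple* if, in addition, some positive power has real spectrum. A problem is $\Pi^0_1$-complete if it is many-one equivalent to the complement of the halting problem.

## 2 Problem Formulation

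Consider the loop of [1] without model uncertainty or measurement perturbation:
$$x[t+1]=Ax[t]+B_uu[t]+Bw[t],\qquad u[t]=\pi(y[t]),\qquad y[t]=C_yx[t].$$
If $\pi$ is linear, it can be absorbed into $A$. This leaves
$$x[t+1]=Ax[t]+Bw[t],\qquad x[0]=0,\qquad \|w[t]\|_\infty\le1. \tag{1}$$
We assume that $A$ is stable. Let $\mathcal R$ be the set of all states reached by (1). The *peak-to-peak gain* to the output $Cx$ is
$$\gamma_p(A,B,C)=\sup_{x\in\mathcal R}\|Cx\|_p .$$

**Goal.** Decide whether the loop is *safe*, that is, whether $\gamma_p(A,B,C)\le1$.

**Remark.** The choice $p=\infty$ gives the box limits of [1], and $p=2$ gives limits on distance or stored energy. Other attack levels and limits are obtained by scaling $C$.

## 3 Closed Loop Safety

### 3.1 Polyhedral limits: the decidable baseline

The following fact is standard; compare [7].

**Lemma 1.** *If $A$ is simple and $p\in\{1,\infty\}$, then $\gamma_p(A,B,C)$ is rational and can be computed exactly.*

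### 3.2 Curved limits: undecidability

Every other rational $p$ behaves differently.

**Theorem 1.** *Let $p\in(1,\infty)$ be rational. There are a fixed pair $(A,B)$, with all eigenvalues of $A$ in $\mathbb Q\cap(0,1)$, and a fixed $q$, such that the following problem is $\Pi^0_1$-complete: given $C$ with $q$ rows, is $\gamma_p(A,B,C)\le1$? The same holds for a fixed pair with $A$ simple and $B$ a single column.*

We derive this from a stronger statement. Call a function $\varphi$ *admissible* if near zero it is a convergent power series
$$\varphi(z)=\varphi_1z+\varphi_2z^2+\cdots$$
with rational coefficients, $\varphi_1\ne0$ and $\varphi_2>0$. Fix $r,D\ge1$. Let $\mathcal P$ be the set of polynomials in $r$ variables, of degree at most $D$, with coefficients in $\mathbb Q\cap[-1,1]$.

**Theorem 2.** *Let $\varphi$ be admissible. There are a pair $(A,B)$ with eigenvalues in $\mathbb Q\cap(0,1)$, a matrix $C_P$ and a vector $z_P$, whose entries are rational polynomials in the coefficients of $P$, with the following property. Put*
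$$\Phi_P(x)=\sum_{o=1}^q\varphi\big((C_Px+z_P)_o\big).$$
*Then, for every $P\in\mathcal P$,*
$$\Phi_P\le0\ \text{ on }\mathcal R\quad\Longleftrightarrow\quad P\le0\ \text{ on }\mathbb Z^r .$$
*Moreover, $\|C_Px+z_P\|_\infty\le\frac12$ and $|\Phi_P(x)|\le1$ on $\mathcal R$.*

The proof has two parts. A *mode* is a rational linear combination of sequences $n\mapsto n^a\beta^n$, with $a\in\mathbb N$ and $\beta\in\mathbb Q\cap(0,1)$. Sums and products of modes are modes. A *pairwise family* is a finite sum
$$F_P(n)=\sum_l c_l(P)\,f_l(n_{i_l})\,g_l(n_{j_l}),\qquad n\in\mathbb N^m, \tag{2}$$
where $f_l,g_l$ are modes and each $c_l$ is a rational affine function of the coefficients of $P$. We allow $i_l=j_l$.

**Lemma 2 (Encoding).** *There are a pairwise family $F_P$ and $\nu\in(0,1)$ such that, for every $P\in\mathcal P$:*

*(a) if $P\le0$ on $\mathbb Z^r$, then $F_P\le0$ on $\mathbb N^m$;*

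*(b) otherwise, $F_P(n)/\sum_i\nu^{n_i}$ is unbounded above.*

**Lemma 3 (Realization).** *For every pairwise family, every $\nu\in(0,1)$ and every admissible $\varphi$, there are $A,B,C_P,z_P$, of the form and with the bounds stated in Theorem 2, such that for every $P\in\mathcal P$:*

*(a) if $F_P\le0$ on $\mathbb N^m$, then $\Phi_P\le0$ on $\mathcal R$;*

*(b) if $F_P(n)/\sum_i\nu^{n_i}$ is unbounded above, then $\Phi_P>0$ somewhere on $\mathcal R$.*

Theorem 2 follows by combining the two lemmas.

The idea of Lemma 3 is that two states with eigenvalues $\lambda$ and $\lambda^2$ have a closed reachable set with infinitely many vertices on a parabola. These vertices correspond to perturbations that switch sign once. A curved limit can be fitted to all of them at once. The adversary's only useful choice is then one integer switching time per channel.

Lemma 2 overcomes two obstacles. Each switching time enters with an exponentially small weight, and a quadratic limit couples only two of them at a time. We store an integer $k$ in two times $n+k$ and $n-k$, whose joint weight does not depend on $k$. The necessary relations among four times are enforced through auxiliary channels with incommensurable decay rates, which act as real variables.

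### 3.3 Continuous time

**Theorem 3.** *Let $p\in(1,\infty)$ be rational. There is a fixed pair $(A,B)$, with $A$ Hurwitz, for which the following problem is undecidable. Given $C$, does $\|Cx(t)\|_p\le1$ hold for all $t\ge0$ whenever $\dot x=Ax+Bw$, $x(0)=0$, and $w$ is measurable with $\|w(t)\|_\infty\le1$?*

This construction uses complex eigenvalues. The proof is in Appendix B.

## 4 Algorithms

### 4.1 Limits of certification and attack

**Corollary 1.** *For either plant of Theorem 1:*

1. *Every sound system of finite, algorithmically checkable safety certificates misses infinitely many safe matrices $C$.*
2. *No computable function of $C$ bounds the length of the shortest successful attack on the unsafe instances.*
3. *If ZFC is consistent, there is a safe $C$ whose safety ZFC does not prove.*

*Proof.* The safe instances are not recursively enumerable, while the certified ones are. This gives the first claim. It also gives the third: ZFC can verify any finite attack, so if it is consistent, it proves only safe instances safe. For the second claim, convexity shows that it suffices to test perturbations with entries $\pm1$. A computable horizon would therefore give a decision procedure. ∎

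The first claim covers, for example, invariant sets that are polyhedral, semialgebraic, or defined by ReLU networks.

### 4.2 Closing the gap up to a tolerance

Standard truncation, as in [5], shows that the obstruction lies only at the threshold.

**Proposition 1.** *Fix a stable pair $(A,B)$ and a rational $p\ge1$. Given $C$ and $\epsilon=2^{-b}$, one can compute an attack and an upper bound on $\gamma_p$ whose values differ by at most $\epsilon$, in time polynomial in $b$ and the size of $C$.*

*Proof.* Fix rationals $\kappa$ and $\theta<1$ with $\|A^kB\|_{\infty\to\infty}\le\kappa\theta^k$. Choose the least $T$ with
$$\frac{\kappa\theta^T}{1-\theta}\sum_{i,j}|C_{ij}|\le\frac\epsilon2.$$
Inputs older than $T$ steps change the output by at most $\epsilon/2$. The states reachable in $T$ steps form a zonotope in fixed dimension. Its vertices, with their sign sequences, can be listed in polynomial time from the cells of a hyperplane arrangement [17]. Evaluate $\|Cx\|_p$ at each vertex to within $\epsilon/4$. Return the best sign sequence, and its computed value plus $3\epsilon/4$. ∎

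Thus the gain, like the joint spectral radius [12], can be approximated to any accuracy but cannot be compared with one.

## 5 Case Study

We return to neural network policies. Take a plant (1), measure $y=x$, and let $u=\pi(y)$ drive one unmeasured state $x_a[t+1]=\frac12x_a[t]+u[t]$. The transfer function from $u$ to $y$ is zero. Require $|u[t]|\le1$, and take the state and measurement limits large enough to be implied by this. This is an instance of the problem in [1].

**Theorem 4.** *For each of the activations $z/(1+e^{-z})$ (SiLU) and $\log(1+e^z)$ (softplus), there is a fixed plant of this form such that:*

1. *Safety is undecidable for policies with that activation, rational weights, and one hidden layer of fixed width.*
2. *Safety is decidable for ReLU policies with rational weights, of any depth and width.*

*Proof.* The functions $z/(1+e^{-z})=\frac z2+\frac{z^2}4+\cdots$ and $\log(1+e^z)-\log2=\frac z2+\frac{z^2}8+\cdots$ are admissible. Apply Theorem 2 and put $\pi=1+\Phi_P$. For softplus, the constant $\log2$ is supplied by a hidden unit with zero input. Since $|\Phi_P|\le1$, the loop is safe exactly when $P\le0$ on $\mathbb Z^r$. This is undecidable for suitable $r,D$, as recalled in the proof of Theorem 1.

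Now let $\pi$ be a ReLU network. The violating states in the span of $\mathcal R$ form a computable finite union of rational polyhedra, some of whose inequalities are strict. Since $A$ is invertible, $\mathcal R$ is open in its span [7, Proposition 3.2]. It therefore meets such a polyhedron exactly when it meets its closure. Intersect these closures with a box containing $\mathcal R$. By [7, Section 3], reachability of a polytope from zero is decidable when $A$ is simple and the input polytope contains zero in its relative interior. Both conditions hold here. ∎

## 6 Conclusions and Future Works

Exact verification under persistent perturbation is undecidable without nonlinear feedback, instability or switching. In discrete time it does not even require oscillation: a curved safety limit is enough. General certification methods must therefore accept a tolerance or an inconclusive answer.

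Our plants have very large dimension, and the smallest dimension that gives undecidability is unknown. We also leave open box limits on linear loops with arbitrary complex eigenvalues.

## References

[1] Y.-S. Wang, T.-W. Weng, L. Daniel. Verification of neural network control policy under persistent adversarial perturbation. arXiv:1908.06353, 2019.

[2] M. Vidyasagar. Optimal rejection of persistent bounded disturbances. *IEEE Trans. Automat. Control* 31, 1986.

[3] M. A. Dahleh, J. B. Pearson. $\ell^1$-optimal feedback controllers for MIMO discrete-time systems. *IEEE Trans. Automat. Control* 32, 1987.

[4] J. Abedor, K. Nagpal, K. Poolla. A linear matrix inequality approach to peak-to-peak gain minimization. *Int. J. Robust Nonlinear Control* 6, 1996.

[5] S. V. Raković, E. C. Kerrigan, K. I. Kouramas, D. Q. Mayne. Invariant approximations of the minimal robust positively invariant set. *IEEE Trans. Automat. Control* 50, 2005.

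[6] H. L. Bodlaender, P. Gritzmann, V. Klee, J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica* 10, 1990.

[7] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of reachability in linear time-invariant systems. *HSCC*, 2019. arXiv:1802.06575.

[8] M. Korda. Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity. *IEEE Control Systems Letters* 6, 2022.

[9] C. Schilling, M. Zimmermann. The reachability problem for neural-network control systems. arXiv:2407.04988.

[10] M. Dantam, A. Pouly. On the decidability of reachability in continuous time linear time-invariant systems. arXiv:2006.09132.

[11] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

[12] V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.

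[13] T. Karimov, J. Ouaknine. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.

[14] P. Hieronymi. Defining the set of integers in expansions of the real field by a closed discrete set. *Proc. Amer. Math. Soc.* 138, 2010.

[15] H. W. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.

[16] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.

[17] H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 1986.

[18] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[19] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[20] G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers*, Chapter XXIII. Oxford University Press.

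## Appendix A: proof of Theorems

We use three classical results.

- **Davis–Putnam–Robinson–Matiyasevich** [18]. There is an integer polynomial $U(e,k)$ such that machine $e$ halts if and only if $U(e,k)=0$ for some integer vector $k$.
- **Gelfond–Schneider** [19]. The number $\log_23$ is transcendental.
- **Kronecker** [20]. If $1,\alpha_1,\dots,\alpha_s$ are linearly independent over $\mathbb Q$, then $(N\alpha_1,\dots,N\alpha_s)$, $N\in\mathbb N$, visits every nonempty open subset of $\mathbb R^s/\mathbb Z^s$ infinitely often.

Unless stated otherwise, constants in $O(\cdot)$ are uniform in $P\in\mathcal P$, in the variables, and in $\varepsilon$. The parameters $\delta,\Lambda,\varepsilon$ below are rational numbers chosen once for all of $\mathcal P$. They are fixed constants of the reduction, so we only need their existence.

### Proof of Lemma 1

Let $b_j$ be the columns of $B$. Then
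$$\gamma_p=\max_c\sum_j\sum_{k\ge0}|cA^kb_j|,$$
where $c$ ranges over the rows of $C$ if $p=\infty$, and over their signed sums if $p=1$.

Find $M\geq1$ such that $A^M$ has nonnegative real spectrum. For $k$ at least the state dimension, each sequence $k\mapsto cA^{Mk+i}b_j$ is a sum of polynomials times powers of distinct positive algebraic numbers. It either vanishes or has a dominant term, so its sign is constant beyond a computable index. Its tail is then summed rationally using $(I-A^M)^{-1}$. ∎

### Proof of Lemma 2

We use the following fact twice. If $2a\ge e$, the powers $(J\cdot k)^e$ with $J\in\{-a,\dots,a\}^r$ span, over $\mathbb Q$, all forms of degree $e$ in $k$. Indeed, regard $(J\cdot k)^e$ as a polynomial in $J$. Interpolation on the grid recovers its coefficients, and these include nonzero multiples of all monomials of degree $e$ in $k$.

**Step 1: storing an integer vector.** Let $\mathcal J=\{-D,\dots,D\}^r$. By the fact above,
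$$P(k)=\sum_{J\in\mathcal J}p_J(2J\cdot k),$$
where the $p_J$ are univariate, have degree at most $D$, and depend $\mathbb Q$-linearly on $P$. For $d\in\mathbb Z^{\mathcal J}$, put $\eta_J=4^{-d_J}$ and
$$G_P(d)=\sum_J(\eta_J\eta_{-J})^5\,p_J(d_J-d_{-J}),\qquad V(\eta)=\sum_{J_1+J_2=J_3+J_4}(\eta_{J_1}\eta_{J_2}-\eta_{J_3}\eta_{J_4})^2 .$$
Call $d$ *affine* if $d_J=d_0+J\cdot k$ for some $k$, which is then an integer vector. In that case
$$V(\eta)=0,\qquad G_P(d)=\eta_0^{10}P(k). \tag{3}$$
Conversely, $V=0$ gives $d_{J+e_i}-d_J=d_{e_i}-d_0$ for each unit vector $e_i$, so $d$ is affine.

We claim that, for some rational $\delta>0$,
$$\delta\,G_P(d)\le V(\eta)\qquad\text{for all non-affine }d\in\mathbb N^{\mathcal J}. \tag{4}$$
Let $\mu=\max_J\eta_J\eta_{-J}\le1$. Since $|d_J-d_{-J}|\le d_J+d_{-J}$, one factor $\eta_J\eta_{-J}$ absorbs the polynomial $p_J$. Hence $G_P(d)=O(\mu^4)$.

Distinct powers of $4$ differ by at least $3/4$ of the larger one. If the products $\eta_J\eta_{-J}$ are not all equal, then $V\ge\frac9{16}\mu^2\ge\frac9{16}\mu^4$. If they are all equal, then every $\eta_J\ge\mu$, and any nonzero term of $V$ is at least $\frac9{16}\mu^4$. This proves (4).

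**Step 2: replacing $V$ by pairwise terms.** Let $\ell_1,\dots,\ell_L$ be all linear forms in $\eta$ with coefficients in $\{-2,\dots,2\}$. By the spanning fact and by sign symmetry, there are rationals $a_j$ and $M$ with
$$V=\sum_ja_j\ell_j^4,\qquad \sum_j\ell_j^2=M\sum_J\eta_J^2 .$$
With $h_j(s)=s^2-a_js^4$, this gives
$$\sum_jh_j(\ell_j(\eta))-M\sum_J\eta_J^2=-V(\eta). \tag{5}$$
Near zero, $h_j$ is strictly convex, and $h_j'$ has an analytic inverse with rational Taylor coefficients. So the local Legendre transform $h_j^*$ is analytic with rational Taylor coefficients. For small $s$ and $\xi$ it satisfies $\xi s-h_j^*(\xi)\le h_j(s)$, with equality when $\xi=h_j'(s)$.

Let $T_j(\zeta)$ be the Taylor polynomial of degree $19$ of $h_j^*(\zeta^{18}-1)$ at $\zeta=1$. For $(s,\zeta)$ near $(0,1)$,
$$(\zeta^{18}-1)s-T_j(\zeta)\le h_j(s)+O\big((\zeta-1)^{20}\big). \tag{6}$$
Equality holds, up to the error term, when $\zeta^{18}=1+h_j'(s)$.

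Introduce positive real variables $\zeta_j$ for $j\le L$ and $\omega_J$ for $J\in\mathcal J$. Define
$$H_P^0=\sum_j\big[(\zeta_j^{18}-1)\ell_j(\eta)-T_j(\zeta_j)\big]-M\sum_J\eta_J^2+\delta\,G_P(d),$$
$$W=\sum_j(\zeta_j-1)^{20}+\sum_J\big[(\omega_J-1)^{20}+(\omega_J^{10}-1-\eta_J^5)^2\big],$$
and $H_P=H_P^0-\Lambda W$.

**Step 3: for large $\Lambda$, if $P\le0$ on $\mathbb Z^r$ then $H_P\le0$ everywhere.** On the closed nonnegative orthant, $W$ vanishes only at $(\eta,\zeta,\omega)=(0,\mathbf 1,\mathbf 1)$. Choose a neighborhood $\mathcal N$ of this point in which all $\eta_J\le1$ and (6) applies with $s=\ell_j(\eta)$. In $\mathcal N$, (5) and (6) give
$$H_P^0\le\delta G_P-V+O(W).$$
By (3) and (4), $\delta G_P-V\le0$. Hence $H_P\le0$ in $\mathcal N$ for large $\Lambda$.

For the complement of $\mathcal N$, let
$$S=1+\sum_J\eta_J^{10}+\sum_j\zeta_j^{20}+\sum_J\omega_J^{20}.$$
Then $H_P^0=O(S)$ for all $d\in\mathbb Z^{\mathcal J}$. For the mixed terms, use $\zeta^{18}\eta\le\zeta^{20}+\eta^{10}$. For $G_P$, use
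$$(\eta_J\eta_{-J})^5=\max(\eta_J,\eta_{-J})^{10}\,4^{-5|d_J-d_{-J}|}.$$
Also $S=O(1+W)$, because $\eta^{10}\le2(\omega^{10}-1-\eta^5)^2+2(\omega^{10}-1)^2$. So $W$ is coercive, and is bounded away from zero outside $\mathcal N$. There $H_P^0=O(W)$, and again $H_P\le0$ for large $\Lambda$. Fix such a rational $\Lambda$.

**Step 4: if $P(k)>0$ for some $k\in\mathbb Z^r$, then $H_P>0$ somewhere.** In this step the constants may depend on $k$. Take $d_J=d_0+J\cdot k$ with $d_0$ a large integer, and put $\tau=4^{-d_0}$. Then $\eta=O(\tau)$. Choose $\zeta,\omega$ by
$$\zeta_j^{18}=1+h_j'(\ell_j(\eta)),\qquad\omega_J^{10}=1+\eta_J^5 .$$
Then $W=O(\tau^{20})$. By (3), (5) and the equality case of (6),
$$H_P=\delta\tau^{10}P(k)+O(\tau^{20}).$$
This is positive for large $d_0$.

**Step 5: passing to integer variables.** List the variables $\zeta_j,\omega_J$ as $\chi_1,\dots,\chi_s$. The coordinates of $n\in\mathbb N^m$ are a reference time $N$, times $n_J$ for $J\in\mathcal J$, and times $n'_1,\dots,n'_s$. Put
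$$X=2^{-N},\qquad X_J=2^{-n_J},\qquad Y_i=(3\cdot2^i)^{-n'_i}.$$
Substitute $d_J=n_J-N$ and $\chi_i=Y_i/X$, so that $\eta_J=(X_J/X)^2$. Define
$$F_P(n)=X^{20}H_P .$$
This is a linear combination of terms of the following types:
$$Y_i^aX^{20-a}\ (0\le a\le20),\qquad X_J^{2a}X^{20-2a}\ (0\le a\le10),$$
$$Y_i^{18}X_J^2,\qquad Y_i^{10}X_J^{10},\qquad X_J^{10}X_{-J}^{10}\,p_J(n_J-n_{-J}).$$
Each is a sum of products of two modes, so $F_P$ is a pairwise family. Step 3 proves (a).

For (b), fix the point $(d,\chi)$ from Step 4, and put $\alpha=\log_23$. The numbers $1$ and $1/(i+\alpha)$, $i=1,\dots,s$, are linearly independent over $\mathbb Q$. Indeed, a function $c_0+\sum_ic_i/(i+z)$ with rational coefficients that vanishes at the transcendental point $\alpha$ vanishes identically, and then all its coefficients are zero.

We have
$$\frac{\log_2(Y_i/X)}{i+\alpha}=\frac N{i+\alpha}-n'_i .$$
By Kronecker's theorem, there are $N\to\infty$ and integers $n_i'$ with $Y_i/X\to\chi_i$ for all $i$ simultaneously. Set $n_J=N+d_J$. Along this sequence, $2^{20N}F_P(n)$ tends to a positive limit. Every coordinate of $n$ is at least $N/(s+2)-O(1)$. For $\nu=2^{-21(s+2)}$ we therefore have $\sum_i\nu^{n_i}=O(2^{-21N})$ along the sequence. This proves (b). ∎

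### Proof of Lemma 3

For a mode $f$ and $v\in[0,1]^{\mathbb N}$, define
$$\langle f,v\rangle=\sum_{k\ge0}v_k\,\big(f(k)-f(k+1)\big).$$
If $v$ is the *step at $n$*, meaning $v_k=1_{k\ge n}$, then $\langle f,v\rangle=f(n)$. We allow $n=\infty$, with $f(\infty)=0$.

Choose a rational $\lambda\in(0,1)$ such that all modes in (2) are $O(\lambda^{2n})$. Choose $K\ge3$ with $\lambda^{2(K-1)}\le\nu$. Write $\lambda^\bullet$ and $\lambda^{2\bullet}$ for the modes $n\mapsto\lambda^n$ and $n\mapsto\lambda^{2n}$.

**Step 1: rounding to a step.** Define the defect
$$E(v)=\langle\lambda^{2\bullet},v\rangle-\langle\lambda^\bullet,v\rangle^2 .$$
With $\Delta_k=(1-\lambda)\lambda^k$, we have $\lambda^{2k}-\lambda^{2k+2}=\Delta_k^2+2\Delta_k\sum_{l>k}\Delta_l$. Hence
$$E(v)=\sum_kv_k(1-v_k)\Delta_k^2+2\sum_{k<l}v_k(1-v_l)\Delta_k\Delta_l\ \ge 0.$$
Let $n$ be the first index with $v_n\ge\frac12$, or $\infty$ if there is none. Keeping only the diagonal terms with $k\le n$ and the pairs $(n,l)$ gives
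$$\sum_k|v_k-1_{k\ge n}|\,\Delta_k^2\le2E(v).$$
Therefore every fixed mode $f$ that is $O(\lambda^{2\bullet})$ satisfies
$$\langle f,v\rangle-f(n)=O(E(v)). \tag{7}$$

**Step 2: multiplication.** We construct finitely many rational polynomials $Q_j,\tilde Q_j$ without constant terms such that, near zero,
$$\sum_j\varphi\big(Q_j(a)+\tilde Q_j(b)\big)=ab+O(|a|^K+|b|^K). \tag{8}$$
For $i,i'\ge1$, the mixed monomials of $\varphi(ca^i+b^{i'})$ are $2\varphi_2c\,a^ib^{i'}$ and terms of higher total degree. Since $\varphi_2\ne0$, adding such summands lets us prescribe the mixed monomials of degrees $2,\dots,K-1$ in turn.

What remains below degree $K$ is $R(a)+\tilde R(b)$, for rational polynomials $R,\tilde R$ vanishing at zero. Since $\varphi_1\ne0$, the local inverse $\varphi^{-1}$ has rational Taylor coefficients. Add one summand whose argument is the Taylor polynomial of degree $K-1$ of $\varphi^{-1}(-R(a))$, and a similar one for $b$. This proves (8).

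Next, define the analytic function $\psi$ by $\psi(a^2)=\varphi(a)+\varphi(-a)$, so that $\psi'(0)=2\varphi_2$. Truncating $\varphi^{-1}(-\psi(s)-s^{K-1})$ gives a rational polynomial $\Theta$ with
$$\psi(s)+\varphi(\Theta(s))=-s^{K-1}+O(|s|^K),\qquad\Theta(s)=-\frac{2\varphi_2}{\varphi_1}s+O(s^2). \tag{9}$$

**Step 3: the outputs.** For a small rational $\varepsilon>0$, form the following list of functions of $n$.

- For each channel $i$, take $\varepsilon\lambda^{n_i}$, $-\varepsilon\lambda^{n_i}$ and $\Theta(\varepsilon^2\lambda^{2n_i})$.
- For each term $l$ of (2) and each $j$ in (8), take $Q_j\big(\varepsilon^3c_l(P)f_l(n_{i_l})\big)+\tilde Q_j\big(\varepsilon^3g_l(n_{j_l})\big)$.

The $o$-th function in the list has the form $\sum_if_{oi}(n_i)$, where the $f_{oi}$ are modes with coefficients polynomial in those of $P$. For $\mathbf v=(v^1,\dots,v^m)$ with $v^i\in[0,1]^{\mathbb N}$, put
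$$z_o(\mathbf v)=\sum_i\langle f_{oi},v^i\rangle,\qquad\Psi(\mathbf v)=\sum_o\varphi(z_o(\mathbf v)).$$
All $z_o$ are $O(\varepsilon)$. So for small $\varepsilon$ they lie in the interval of convergence of $\varphi$, and $|z_o|\le\frac12$ and $|\Psi|\le1$.

Write $\Psi(n)$ for the value when each $v^i$ is the step at $n_i$, and put $s_i=\varepsilon^2\lambda^{2n_i}$. By (8) and (9),
$$\Psi(n)=\varepsilon^6F_P(n)-\sum_is_i^{K-1}+O\Big(\sum_is_i^K\Big).$$
Since $s_i\le\varepsilon^2$, for small $\varepsilon$ this gives
$$\varepsilon^6F_P(n)-2\sum_i\nu^{n_i}\le\Psi(n)\le\varepsilon^6F_P(n). \tag{10}$$

**Step 4: steps are the worst perturbations.** Given $\mathbf v$, round each $v^i$ to $n_i$ as in Step 1. Put $E_i=E(v^i)$ and $\sigma_i=\langle\lambda^{2\bullet},v^i\rangle-\lambda^{2n_i}$. By (7), $\sigma_i=O(E_i)$. We compute $\Psi(\mathbf v)-\Psi(n)$ using the mean value theorem.

- The first two outputs of channel $i$ together contribute $\psi\big(\varepsilon^2(\lambda^{2n_i}+\sigma_i-E_i)\big)$. This changes by $2\varphi_2\varepsilon^2(\sigma_i-E_i)+O(\varepsilon^4E_i)$.
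- By (7) and (9), the third output changes by $-\frac{2\varphi_2}{\varphi_1}\varepsilon^2\sigma_i+O(\varepsilon^4E_i)$. On its range $\varphi'=\varphi_1+O(\varepsilon^2)$, so its contribution changes by $-2\varphi_2\varepsilon^2\sigma_i+O(\varepsilon^4E_i)$.
- By (7), each remaining contribution changes by $O(\varepsilon^3\sum_iE_i)$.

The terms in $\sigma_i$ cancel. For small $\varepsilon$,
$$\Psi(\mathbf v)-\Psi(n)=\big(-2\varphi_2\varepsilon^2+O(\varepsilon^3)\big)\sum_iE_i\le0. \tag{11}$$
Fix $\varepsilon$ so that all the preceding bounds hold.

If $F_P\le0$ on $\mathbb N^m$, then by taking limits the same holds when some $n_i=\infty$. Then (10) and (11) give $\Psi\le0$ everywhere. If $F_P(n)/\sum_i\nu^{n_i}$ is unbounded above, then (10) gives $\Psi(n)>0$ for some $n$.

**Step 5: the plant.** All $f_{oi}$ lie in the span of the sequences $n^a\beta^n$, with $a$ at most a fixed bound and $\beta$ in a fixed finite set. Neither depends on $P$. Stack these sequences in a vector $\mathbf e(n)$. Then $\mathbf e(n+1)=A_0\mathbf e(n)$, where $A_0$ is rational and triangular with the $\beta$ on its diagonal.

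Put $b_0=(I-A_0)\mathbf e(0)$, so that $A_0^kb_0=\mathbf e(k)-\mathbf e(k+1)$. Let $(A,B)$ be the direct sum of $m$ copies of $(A_0,b_0)$, with state blocks $x^i$. For a perturbation $w$ and a time $T$, define
$$v^i_k=\tfrac12\big(1+w_i[T-1-k]\big)\ \ (k<T),\qquad v^i_k=\tfrac12\ \ (k\ge T).$$
Then $\langle\mathbf e,v^i\rangle=\frac12(\mathbf e(0)+x^i[T])$. Hence $z(\mathbf v)=C_Px[T]+z_P$, with $C_P,z_P$ of the required form, and $\Psi(\mathbf v)=\Phi_P(x[T])$.

Every $\mathbf v$ whose entries are eventually $\frac12$ arises in this way. Replacing the tail of an arbitrary $\mathbf v$ by $\frac12$ from index $T$ onward changes $\Psi$ by an amount that tends to zero as $T\to\infty$. Thus $\sup_{\mathcal R}\Phi_P=\sup\Psi$, and both claims follow from Step 4. ∎

### Proof of Theorem 1

By convexity, $\gamma_p>1$ exactly when some finite perturbation with entries $\pm1$ gives $\|Cx[T]\|_p>1$. Each such test compares algebraic numbers. So safety is in $\Pi_1^0$.

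For hardness, let $P_e(k)$ be $1-2U(e,k)^2$ divided by its largest coefficient in absolute value. Then $P_e\in\mathcal P$ for fixed $r,D$, and $P_e\le0$ on $\mathbb Z^r$ exactly when machine $e$ does not halt.

Apply Theorem 2 to $\varphi(z)=(1+z)^p-1$, which is admissible because $p>1$ is rational. Append zero outputs until $q^{1/p}$ is an integer. Add a state $x_*[t+1]=\frac12x_*[t]+\frac12w_*[t]$ with its own perturbation channel. The closure of the new reachable set is $\overline{\mathcal R}\times[-1,1]$. Take the linear output
$$q^{-1/p}\big(C_Px+(\mathbf 1+z_P)\,x_*\big).$$
Its norm is convex in $x_*$ and even in $(x,x_*)$, and $\mathcal R=-\mathcal R$. So the supremum may be taken with $x_*=1$, which gives
$$\gamma_p^{\,p}=1+\frac1q\sup_{\mathcal R}\Phi_P .$$
For $P=P_e$, the output matrix is computable from $e$, and $\gamma_p\le1$ exactly when machine $e$ does not halt.

For the single-input statement, let $(A,B,C)$ be the system just built, and let $b_1,\dots,b_m$ be the columns of $B$. Define
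$$\hat A(x^1,\dots,x^m)=(x^2,\dots,x^m,Ax^1),\qquad\hat b=(b_1,\dots,b_m),\qquad\hat C(x^1,\dots,x^m)=Cx^1 .$$
Then $\hat A^m=\operatorname{diag}(A,\dots,A)$, so $\hat A$ is simple. Also $\hat C\hat A^{mk+i}\hat b=CA^kb_{i+1}$ for $0\le i<m$. The two systems therefore have the same reachable outputs and the same gain. ∎

## Appendix B: continuous time

We prove Theorem 3 by adapting the two lemmas. Times now range over $[0,\infty)$. A mode is a rational combination of the functions $n^ae^{-bn}\cos(cn)$ and $n^ae^{-bn}\sin(cn)$, with $a,c\in\mathbb N$ and $b\in\mathbb Q_{>0}$.

### Realization

For measurable $v:[0,\infty)\to[0,1]$, put $\langle f,v\rangle=-\int_0^\infty vf'$. Take $\lambda=e^{-\vartheta}$, with $\vartheta>0$ rational and less than half of every rate $b$ occurring in (2). Every mode to which (7) is applied then has the form $f(n)=\hat f(\lambda^n)$, with $\hat f(0)=0$ and $\hat f'$ Lipschitz on $[0,1]$.

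Regard $v$ as a function of $y=\lambda^k$, so that $\langle f,v\rangle=\int_0^1v\hat f'\,dy$. Put $\bar y=\int_0^1v\,dy$, define $n$ by $\lambda^n=\bar y$, and let $\tilde v=v-1_{[0,\bar y]}$. Then $\int\tilde v=0$ and $\tilde v(y)(y-\bar y)\ge0$. Hence
$$E(v)=2\int_0^1|\tilde v|\,|y-\bar y|\,dy,\qquad\langle f,v\rangle-f(n)=\int_0^1\tilde v\,\big(\hat f'(y)-\hat f'(\bar y)\big)\,dy=O(E(v)).$$
This is (7). Steps 2 to 4 of the proof of Lemma 3 are unchanged.

In Step 5, stack the basis modes so that $\mathbf e'=A_0\mathbf e$, with $A_0$ rational and Hurwitz. Take $b_0=-A_0\mathbf e(0)$, so that $e^{A_0k}b_0=-\mathbf e'(k)$. Use $v^i(k)=\frac12(1+w_i(T-k))$ for $k<T$ and $\frac12$ afterwards. Thus Lemma 3 holds in continuous time.

### Encoding

For machine $i$, let $\hat U_i(k_0,k)=k_0^{\deg U}U(i,k/k_0)$ and
$$P=\rho\,\big(1-2\hat U_i^2-(k_0-6)^2\big),$$
where a computable rational $\rho\in(0,1]$ ensures $P\in\mathcal P$, for fixed $r,D$. Consider $P$ on the lattice $(2\pi\mathbb Z)^r$. It is positive if $k_0=2\pi$ and $U(i,k/2\pi)=0$. At all other lattice points it is at most $-\rho$.

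In the proof of Lemma 2, let $d$ be real and replace every base in Step 5 by $e$, so that $\eta_J=e^{-2d_J}$. Subtract from $H^0$ the term
$$Z(d)=\sum_J\eta_J(1-\cos d_J).$$
It is $O(S)$, and $X^{20}Z=\sum_JX^{18}X_J^2(1-\cos(n_J-N))$ is pairwise. We use the member $F_{\rho P}$ of the resulting family.

Suppose that machine $i$ does not halt. For Step 3 we need, with a fixed $\delta>0$,
$$\delta\rho\,G_P(d)\le V(\eta)+Z(d)\qquad\text{for all real }d\ge0. \tag{12}$$
As before, $G_P=O(\mu^4)$. If some $\eta_J\eta_{-J}\le\mu/2$, then $V\ge\mu^2/4$, which suffices.

Otherwise all these products exceed $\mu/2$, and so every $\eta_J\ge\mu/2$. Round each $d_J$ to a nearest multiple $d_J'$ of $2\pi$, and let $h=\|d-d'\|_\infty$. Then $Z\ge\mu h^2/\pi^2$. There are three cases, in which $c,c'$ denote fixed positive constants.

- If $h\ge1$, then $Z\ge\mu^4/\pi^2$.
- If $h<1$ and $d'$ is not affine, then $d$ violates some relation $d_{J_1}+d_{J_2}=d_{J_3}+d_{J_4}$ by at least $2\pi-4$. Hence $V\ge c\mu^4$.
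- If $h<1$ and $d'$ is affine, then (3) gives $G_P(d')\le-c\rho\mu^5$. The gradient of $G_P$ is $O(\mu^4)$ on the segment from $d'$ to $d$. Hence
$$\rho\,G_P(d)\le-c\rho^2\mu^5+c'\rho\mu^4h\le\frac{c'^2}{4c}\,\mu^3h^2=O(Z).$$

This proves (12), and Step 3 gives $F_{\rho P}\le0$.

If machine $i$ halts, apply Step 4 at a lattice point where $P>0$, with $d_0$ a large multiple of $2\pi$. There $Z=0$, so $H_{\rho P}>0$. Since times are real, this point is attained exactly for every large $N$, with all times equal to $N+O(1)$. So $F_{\rho P}(n)/\sum_j\nu^{n_j}$ is unbounded for $\nu=e^{-21}$.

Finally, apply the continuous time Lemma 3 with $\varphi(z)=(1+z)^p-1$. Add the state $\dot x_*=-x_*+w_*$ and form the output as in the proof of Theorem 1. The resulting gain is at most one exactly when machine $i$ does not halt. ∎
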